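# Tight Oracle Lower Bounds for Online Prediction with Known Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who predicts the labels of $n$ covariates one at a time can compete with any class of $e^d$ binary hypotheses at a cost of $O(d)$, measured in mistakes for realizable labels or in regret for the square loss. The strategies that do so keep track of the whole class. When the class is only available through empirical risk minimization, the classical guarantee is of order $\sqrt{dn}$, even with the covariates known in advance. In this paper, we prove that this rate is optimal up to a universal constant. The lower bound holds for randomized and improper learners with unlimited computation and $\exp(d/\mathrm{polylog}\,n)$ oracle calls. The same construction gives the optimal oracle-efficient regret over $T$ rounds on a domain of size $n$, which is $\sqrt T(dn)^{1/4}$. It also shows that the factor $\sigma^{-1/4}$ paid by existing methods against $\sigma$-smooth adversaries is necessary.

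## 1. Introduction

Most hypothesis classes used in machine learning are too large to be listed, and we handle them through a routine that fits a model to a weighted dataset. One call to such a routine is enough to learn from independent observations. Online prediction is more demanding, because its optimal strategies average over all the hypotheses that remain plausible. A basic question is how much of their performance can be recovered from model fits alone.

For arbitrary sequences on a very large domain, little can be recovered (Hazan & Koren, 2016). Research has therefore turned to settings where the learner knows where the covariates will fall. They may be announced in advance, belong to a small domain, or have a bounded density with respect to a known measure. Each of these settings has an algorithm that uses one or two fits per round.

The guarantees of these algorithms remain far from the statistical optimum. They grow polynomially with the number of covariates, or with the density bound, whereas the optimal regret depends on these quantities at most logarithmically. Existing lower bounds do not explain this gap, since they do not apply to a learner that has time to inspect every covariate. It has remained possible that polynomially many well-chosen fits would remove it.

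**Contribution.** We show that they do not. Consider classes with $\log|H|\le d$ on $n$ covariates, and learners making $Q$ fits, where $C(\log n)^{10}\log(nQ)\le d\le n$. We obtain the following rates.

| Setting | Class known | Known upper bound from fits | Our lower bound |
|---|---|---|---|
| Each covariate once: realizable mistakes, or square-loss regret | $O(d)$ | $O(\sqrt{dn})$ | $\Omega(\sqrt{dn})$ |
| The same, with the order also announced | $O(d)$ | $O(\sqrt{dn})$ | $\Omega(d^{2/3}n^{1/3})$ |
| $T$ rounds with repetitions | $O(\sqrt{dT})$ | $O(\sqrt T(dn)^{1/4})$ | $\Omega(\sqrt T(dn)^{1/4})$ |
| $\sigma$-smooth adversary | $O(\sqrt{dT})$ | $\tilde O(\sqrt{dT}\,\sigma^{-1/4})$ | $\Omega(\sqrt{dT}\,\sigma^{-1/4})$ |

The last two lower bounds are capped at order $T$, and the last one uses $n\asymp d/\sigma$. In particular, a class with a polylogarithmic mistake bound can force $\Omega(\sqrt n)$ mistakes on every learner that makes polynomially many fits.

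**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The restriction of a vector $h$ to a set $S$ is $h_S$, and products of vectors are coordinatewise. For $B\subset\{\pm1\}^S$, we put
$$\mathrm{opt}_B(v)=\max_{g\in B}\sum_{x\in S}v_xg_x .$$
The letters $c$ and $C$ denote positive universal constants.

## 2. Online Prediction with an Oracle

The domain is $[n]$ with $n\ge3$, and $H\subset\{\pm1\}^n$ is a class. An *oracle* for $H$ is any map $O:\mathbb R^n\to H$ such that
$$\langle v,O(v)\rangle=\mathrm{opt}_H(v)\qquad\text{for all }v .$$
Every function of a single sign is affine. Hence one call performs empirical risk minimization for any loss and any real weights, and large weights impose hard constraints.

The learner knows $n$ and a bound $d\ge\log|H|$, and has no access to $H$ other than $O$. It makes at most $Q$ calls in total, whatever the answers are, and each call returns the entire vector $O(v)$. It may randomize, and its other computations are free.

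At round $t$, the learner sees $x_t$, predicts any $\hat y_t\in[-1,1]$, and then sees $y_t\in\{\pm1\}$. The loss $\ell(a,y)=(1-ay)/2$ is the probability of a mistake for a random sign with mean $a$. The regret is
$$\sum_t\ell(\hat y_t,y_t)-\min_{h\in H}\sum_t\ell(h(x_t),y_t),$$
and the square-loss regret is defined in the same way from $(a-y)^2$.

We speak of a *fixed design* when each covariate appears exactly once. Its order is *public* if it is $1,\dots,n$, and *hidden* if the adversary chooses it. An adversary is *$\sigma$-smooth* if, given the past, $x_t$ takes each value with probability at most $1/(\sigma n)$.

We first recall the random playout strategy of Cesa-Bianchi & Shamir (2011); see also Rakhlin et al. (2012).

**Lemma 1.** *On a fixed design, $2n$ calls give expected regret at most $\sqrt{dn/2}$ for every order and every sequence of labels. The square-loss regret is at most four times larger.*

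*Proof.* At round $t$, draw fresh uniform signs $\xi_x$ on the covariates other than $x_1,\dots,x_t$. Let
$$G_t(z)=\max_{h\in H}\Big\{\sum_{s<t}y_sh(x_s)+zh(x_t)+\sum_x\xi_xh(x)\Big\},$$
and predict $\hat y_t=(G_t(1)-G_t(-1))/2$. Then $y_t\hat y_t=G_t(y_t)-(G_t(1)+G_t(-1))/2$, and the expectations telescope. The expected regret equals $\frac12\mathbb E\,\mathrm{opt}_H(\xi)\le\frac12\sqrt{2dn}$, where $\xi$ is uniform on $\{\pm1\}^n$. Finally $(a-y)^2\le4\ell(a,y)$, with equality when $a$ is a sign. ∎

### 2.1 Known Guarantees and Earlier Lower Bounds

When $H$ is known, halving makes $O(d)$ mistakes on realizable labels. Exponential weights has square-loss regret $O(d)$ and regret $O(\sqrt{dT})$ (Cesa-Bianchi & Lugosi, 2006).

Kakade & Kalai (2005) showed that an oracle suffices for sublinear regret when the covariates are announced. Syrgkanis et al. (2016) allowed repetitions and obtained $O(n^{1/4}\sqrt{dT})$. Haghtalab et al. (2022) obtained $O(\sqrt T(dn)^{1/4})$, where $d$ can even be the VC dimension.

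Against smooth adversaries, the statistical dependence on $1/\sigma$ is logarithmic for VC classes (Haghtalab et al., 2021). The oracle-efficient methods of Block et al. (2022) and Haghtalab et al. (2022) have a polynomial dependence, and the latter reach $\tilde O(\sqrt{dT}\sigma^{-1/4})$ for binary classes. Recent work removes the need to know the base measure (Buzaglo & Hazan, 2026; Voitovych et al., 2026).

On the negative side, Hazan & Koren (2016) proved that about $\sqrt{|H|}$ steps may be needed, using a domain of size polynomial in $|H|$. Block et al. (2022) and Haghtalab et al. (2022) deduced that the running time must be polynomial in $1/\sigma$. This leaves open the regret of learners that are allowed such a running time. Block et al. (2024) proved a lower bound for the particular strategy that follows the empirical minimizer.

Mistake bounds exponential in the Littlestone dimension are achievable with an oracle (Assos et al., 2023). They are known to be necessary for restricted learners or on very large domains (Kozachinskiy & Steifer, 2024; Attias et al., 2025). For a public order, Attias et al. (2025) reach the optimal mistake bound with $n^{O(\mathrm{VC})}$ calls, while their lower bounds on the number of calls are linear in $n$.

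Our proof uses three ideas that appear elsewhere. Lowering the later pieces of an instance, so that an oracle discloses them one at a time, goes back to Nemirovski (1994). Lemma 8 adapts the large-deviation analysis of random $\pm1$ polytopes by Dyer et al. (1992). Settling a comparison of scores for every value of an unknown label, from one fit and a bound on that label's effect, is used for conformal sets by Ndiaye (2022). All the estimates that we need are proved below.

## 3. Lower Bounds via Stable Instances

We look for instances that unfold in stages. During a stage, the result of a fit should almost never depend on the labels being predicted, or on anything that comes later.

An *instance* is a random choice, on a finite probability space, of a class $H$, an oracle $O$, a target $h^*\in H$, and disjoint sets $A_1,\dots,A_J\subset[n]$ of a common size $k$. Its *length* is $M=Jk$.

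**Definition 2 (Stable instance).** An instance is *$\varepsilon$-stable* if there are $\sigma$-fields $\mathcal F_1\subset\mathcal G_1\subset\mathcal F_2\subset\dots\subset\mathcal G_J$ and random maps $O_j:\mathbb R^n\to\{\pm1\}^n$ such that, for each $j$:

1. $A_j$ and $O_j$ are $\mathcal F_j$-measurable.
2. $h^*_{A_j}$ is uniform given $\mathcal F_j$, and $\mathcal G_j$ is generated by $\mathcal F_j$ and $h^*_{A_j}$.
3. For every $v\in\mathbb R^n$, we have $\mathbb P\big(O(v)\ne O_j(v)\mid\mathcal G_j\big)\le\varepsilon$.

It is *ordered* if, in addition, $\max A_j<\min A_{j+1}$ for $j<J$, and $\mathcal F_j$ determines $h^*(x)$ for all $x\le\max A_j$ outside $A_j$.

**Proposition 3.** *Consider a $1/(8Q)$-stable instance of length $M$, and any learner making at most $Q$ calls.*

*(a) Present $A_1,\dots,A_J$ and then the other covariates, with labels given by $h^*$. The expected cumulative loss is at least $3M/8$, and the expected cumulative square loss is at least $M/2$. If the instance is ordered, the same holds for the public order.*

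*(b) For every $T$, there is a $(k/n)$-smooth adversary against which the expected regret is at least $\min\{T,\sqrt{MT}\}/23$.*

*Proof.* We divide the rounds into stages. In (a), stage $j$ ends with the last point of $A_j$, and we discard the nonnegative losses after stage $J$.

In (b), put $\nu=\lceil T/M\rceil$ and $\eta=1/(2\sqrt\nu)$. Each stage lasts $k\nu$ rounds, and the game stops at round $T$. In stage $j$, we draw $x_t$ uniformly from $A_j$ and set $y_t=\zeta_th^*(x_t)$, where the $\zeta_t$ are independent signs with mean $\eta$. This adversary is $(k/n)$-smooth for every realization of the instance. The learner's coins, the ranks of the $x_t$ within their sets and the signs $\zeta_t$ form the *auxiliary variables*. They are independent of the instance.

Define an ideal game in which the calls of stage $j$ are answered by $O_j$. Its transcript through stage $j$ is determined by $\mathcal G_j$ and the auxiliary variables. In particular, these determine whether the $q$-th call occurs in stage $j$, and if so its argument $v$. Property 3 bounds the conditional probability that $O(v)\neq O_j(v)$. Summing over $j$ and over $q\le Q$, we find that the real and ideal games coincide through the last stage with probability at least $7/8$.

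(a) In the ideal game, the prediction at $x\in A_j$ depends only on $\mathcal F_j$, the coins and the earlier labels in $A_j$. The label $h^*(x)$ is a uniform sign independent of these. The expected loss at $x$ is thus $1/2$, and the expected square loss is at least $1$. The two losses are bounded by $1$ and $4$, so their expectations in the real game are at least $3/8$ and $1/2$. We sum over the $M$ points.

(b) Comparing with $h^*$ and integrating out $\zeta_t$, we see that the expected regret is at least
$$\eta\sum_{t\le T}\mathbb E\,\ell(\hat y_t,h^*(x_t)).$$
Fix a round $t$ of stage $j$ in the ideal game. Condition on $\mathcal F_j$, the coins, the covariates $x_1,\dots,x_t$ and the labels observed at points other than $x_t$. The sign $h^*(x_t)$ is still uniform. It affects $\hat y_t$ only through the $N_t$ labels previously observed at $x_t$.

The two possible laws of these labels have Hellinger affinity $(1-\eta^2)^{N_t/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\eta^2)^{N_t}}\le\eta\sqrt{N_t}$. Since $\mathbb EN_t\le\nu$, we get
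$$\mathbb E[\hat y_th^*(x_t)]\le\eta\sqrt\nu=1/2 .$$
So $\mathbb E\,\ell(\hat y_t,h^*(x_t))$ is at least $1/4$ in the ideal game and at least $1/8$ in the real one. The regret is at least $T/(16\sqrt\nu)$, and $\nu\le\max\{1,2T/M\}$. ∎

Our main result is that small classes support long stable instances. From now on, we set
$$b=\lceil8\log n\rceil,\qquad\gamma=\log(48n^2Q).$$

**Theorem 4 (Long stable instances).** *Let $k$ be an integer with $b^{10}\gamma\le k\le n$. There is a $1/(8Q)$-stable instance with sets of size $k$, with $\log|H|\le3k$, and with*
$$M\ge\sqrt{kn}/32 .$$
*There is also an ordered one with the same properties, except that $M\ge k^{2/3}n^{1/3}/46$.*

The proof occupies Sections 3.1 and 3.2. To draw the consequences, take $k=\lfloor d/3\rfloor$. The assumption of the theorem holds when
$$C(\log n)^{10}\log(nQ)\le d\le n. \tag{1}$$
For a given learner, we apply Proposition 3 and fix a realization of the instance by averaging.

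**Corollary 5 (Fixed design).** *Assume (1). For every learner making at most $Q$ calls, there are a class with $\log|H|\le d$, an oracle, a hidden order and realizable labels for which the expected number of mistakes and the expected square-loss regret are at least $c\sqrt{dn}$. For the public order, they are at least $c\,d^{2/3}n^{1/3}$. The realization may depend on which of the two losses is considered.*

**Corollary 6 (Finite domains).** *Assume (1). For every $T$ and every learner making at most $Q$ calls, there are a class with $\log|H|\le d$, an oracle and an oblivious adversary forcing expected regret at least*
$$c\min\{T,\ \sqrt T\,(dn)^{1/4}\}.$$

For $\sigma\le1/6$, the choice $n=\lfloor k/\sigma\rfloor$ gives $d\le n\le d/\sigma$, $k/n\ge\sigma$ and $n\ge cd/\sigma$. This yields the last bound.

**Corollary 7 (Smooth adversaries).** *Let $\sigma\le1/6$ and $d\ge C(\log(d/\sigma))^{10}\log(dQ/\sigma)$, with $d\geq 3$. There is a finite domain on which, for every $T$ and every learner making at most $Q$ calls, some class with $\log|H|\le d$, some oracle and some $\sigma$-smooth adversary force expected regret at least*
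$$c\min\{T,\ \sqrt{dT}\,\sigma^{-1/4}\}.$$

### 3.1 Construction of the Class

The idea is easiest to see for a query $v\in\{\pm1\}^n$. A set of $e^k$ random vectors, which we call decoys, has optimal value of order $\sqrt{kn}$. Freeing the labels on $k$ points adds only $O(k)$ to this value. If the decoys lose that much value at each stage, the current stage wins every fit against the later ones, and there is room for about $\sqrt{n/k}$ stages.

A sparse query, however, can test individual points. We handle all queries at once by hiding the free points in a hierarchy of random sets, with separate decoys at each level.

**Decoys.** Let $\varphi=\log\cosh$. For a vector $v$ and a radius $r>0$, define
$$\psi_r(v)=\inf_{\lambda>0}\frac{r^2+\sum_x\varphi(\lambda v_x)}{\lambda}.$$
This is the Chernoff bound for the optimal value of $e^{r^2}$ uniform sign vectors. A slightly larger set attains it in every direction simultaneously.

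**Lemma 8.** *For every $R\subset[n]$ and $r>0$, there is a nonempty set $B(R,r)\subset\{\pm1\}^R$ such that*
$$\log|B(R,r)|\le(r+3\sqrt\gamma)^2-\gamma\qquad\text{and}\qquad\mathrm{opt}_{B(R,r)}(v)\ge\psi_r(v)\ \text{ for all }v\in\mathbb R^R .$$

**Parameters.** Put $n_0=n$ for the hidden order and $n_0=\lfloor k^{1/3}n^{2/3}\rfloor$ for the public order. In both cases $k\le n_0\le n$, and it suffices to obtain $M\ge\sqrt{kn_0}/32$.

If $n_0<64k$, take $J=1$ and $A_1=[k]$. Let $H$ consist of all vectors equal to $1$ outside $A_1$, fix any oracle, and draw $h^*$ uniformly from $H$. This instance is $0$-stable, ordered and long enough. We therefore assume $n_0\ge64k$.

**Lemma 9.** *There are an integer $1\le L\le\log n$, positive integers $P_1,\dots,P_L$ and $n_1,\dots,n_L$, and positive reals $a_1,\dots,a_{L+1}$ such that*
$$n_L=a_{L+1}^2=k,\qquad P_in_i<n_{i-1},\qquad\sum_ia_i^2\le3k,\qquad\frac1{32}\sqrt{\frac{n_0}k}\le\prod_iP_i\le\frac18\sqrt{\frac{n_0}k}.$$
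*Moreover, with $\Delta_i=a_i/(P_i+1)$ and $\rho_{i,s}=n_s/(n_{i-1}-P_in_i)$, every $i\in[L]$ satisfies*
$$3\sqrt\gamma+\sum_{s=i}^La_{s+1}\Big(\sqrt{\rho_{i,s}}+\frac{\sqrt\gamma}{\Delta_i}\Big)\le\Delta_i. \tag{2}$$

Both lemmas are proved in the appendix.

**Random sets.** Take an ordered tree of depth $L$ in which every node of depth $i-1$ has $P_i$ children. It has $J=\prod_iP_i$ leaves, which we identify with $1,\dots,J$ from left to right. Every node $u$ receives a set $A_u$, and every node other than the root also receives a *reserve* $R_u$. We draw them in depth-first order, each time with fresh randomness. Let $u$ have depth $i$ and be the $p$-th child of its parent.

- *Hidden order.* The root has the set $[n]$. Remove from the parent's set the sets of the earlier siblings of $u$. Draw $A_u$ uniformly among the subsets of size $n_i$ of what remains, and let $R_u$ be the rest.
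- *Public order.* Let $J_i=\prod_{s>i}P_s$. The root has the set $[n_0J]$, which lies in $[n]$ because $n_0^{3/2}k^{-1/2}\le n$. Cut the parent's set into $P_i$ consecutive blocks of size $n_{i-1}J_i$. Draw $A_u$ uniformly among the subsets of size $n_iJ_i$ of the $p$-th block, and let $R_u$ be the union of the later blocks.

In both cases, $A_u$ and $R_u$ are disjoint subsets of the parent's set. The set and the reserve of any later sibling of $u$ are contained in $R_u$. The leaf sets $A_1,\dots,A_J$ are disjoint and have size $k$, so $M=Jk\ge\sqrt{kn_0}/32$.

**Hypotheses.** Draw $h^*$ and vectors $\xi^u$ uniformly from $\{\pm1\}^n$, independently of each other and of the sets. For $u$ as above, put
$$r_u=a_i-p\Delta_i\ \ge\Delta_i,\qquad B_u=\{\xi^u_{R_u}\,g:\ g\in B(R_u,r_u)\}.$$
Let $u_1,\dots,u_L=j$ be the path to leaf $j$. The sets $R_{u_1},\dots,R_{u_L},A_j$ are disjoint, and we call $F_j$ the complement of their union in $[n]$. Define
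$$H_j=\big\{h:\ h_{F_j}=h^*_{F_j}\ \text{ and }\ h_{R_{u_i}}\in B_{u_i}\text{ for all }i\in[L]\big\}.$$
Thus $H_j$ is a product set, and it leaves the labels on $A_j$ free. Finally, put $H_{J+1}=\{h^*\}$ and $H=\bigcup_{j\le J+1}H_j$.

The oracle $O$ finds the first $H_j$ that contains a maximizer over $H$, and returns the lexicographically first maximizer in that set. The map $O_j$ applies the same rule to $H_1\cup\dots\cup H_j$.

By (2) we have $r_u+3\sqrt\gamma\le a_i$, so that
$$\log|B_u|\le a_i^2-\gamma\quad\text{at depth }i,\qquad\text{and}\qquad k\log2\le a_{L+1}^2-\gamma. \tag{3}$$
The second inequality uses $k\ge b^{10}\gamma$. It follows that $|H|\le(J+1)e^{3k-\gamma}\le e^{3k}$.

**Information.** Let $\mathcal F_j$ be generated by $h^*_{F_j}$ and by the triples $(A_u,R_u,\xi^u)$ for the nodes on the paths to the leaves $1,\dots,j$. Let $\mathcal G_j$ be as in Definition 2.

Suppose that the path $u'_1,\dots,u'_L$ to a leaf $j'>j$ first differs from the path to $j$ at depth $i$. Then $A_{u'_i}\cup R_{u'_i}\subset R_{u_i}$, and so
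$$[n]\setminus F_{j'}\ \subset\ R_{u_1}\cup\dots\cup R_{u_i}. \tag{4}$$
In particular $F_j\cup A_j\subset F_{j'}$, so the $\sigma$-fields are nested. The classes $H_1,\dots,H_j$ are $\mathcal F_j$-measurable, and $h^*$ is uniform outside $F_j$ given $\mathcal F_j$. This proves properties 1 and 2.

For the public order, every $R_{u_i}$ lies to the right of $A_j$, and these reserves contain all later leaf sets. The points up to $\max A_j$ thus belong to $F_j\cup A_j$, and the instance is ordered. Only property 3 remains.

### 3.2 Stability of the Fit

We now bound how much the undisclosed parts of the class can add to the value of a query. The leading constant matters here, since a constant factor lost at each of the $L$ levels would spoil the rate.

Let $I(z)=z\tanh z-\varphi(z)$. This function is even, and it increases from $0$ to $\log2$ on $[0,\infty)$. For $z\ge0$,
$$I(z)=\int_0^z\frac{w\,dw}{\cosh^2w}\ \ge\ \frac{z^2}{2\cosh^2z}=\frac{zI'(z)}2. \tag{5}$$
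Hence $I(z)/z^2$ is nonincreasing for $z>0$. The map $\theta\mapsto\varphi(\theta z)/\theta$ has derivative $I(\theta z)/\theta^2$, so it is concave on $(0,\infty)$. Its tangent at $1$ gives
$$\varphi(\theta z)/\theta\le\varphi(z)+(\theta-1)I(z)\qquad\text{for all }\theta>0. \tag{6}$$

We call a random set $S$ *$\rho$-spread* if $\mathbb P(U\subset S)\le\rho^{|U|}$ for every fixed set $U$. A uniformly drawn subset of relative size $\rho$ is $\rho$-spread, and so is any random subset of a $\rho$-spread set.

**Lemma 10 (Effect of hidden labels).** *Fix $R\subset[n]$, $v\in\mathbb R^R$ and $r>0$. Let $S_0,\dots,S_m$ be a random partition of $R$ in which $S_s$ is $\rho_s$-spread for $s\ge1$, with $\rho_s>0$. For each $s\geq 0$, let $\alpha_s\ge\sqrt\gamma$, and let $G_s$ be a list of $\lfloor e^{\alpha_s^2-\gamma}\rfloor$ random vectors, each uniform on $\{\pm1\}^{S_s}$ given the partition. If*
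$$\alpha_0+\sum_{s=1}^m\alpha_s\Big(\sqrt{\rho_s}+\frac{\sqrt\gamma}r\Big)\le r,$$
*then $\sum_{s=0}^m\mathrm{opt}_{G_s}(v)\le\psi_r(v)$ with probability at least $1-(2m+1)e^{-\gamma}$.*

No independence is required, so shorter lists can be padded with repetitions.

*Proof.* If $r^2\ge|\mathrm{supp}\,v|\log2$, the inequality $\varphi(z)\ge|z|-\log2$ gives $\psi_r(v)\ge\|v\|_1$, and the claim always holds.

Otherwise there is $\lambda>0$ with $\sum_xI(\lambda v_x)=r^2$. The function minimized in the definition of $\psi_r$ has derivative $(\sum_xI(\lambda v_x)-r^2)/\lambda^2$, so this $\lambda$ attains the infimum. Write $z=\lambda v$ and $\tau_s=\sum_{x\in S_s}I(z_x)$. Then $\sum_s\tau_s=r^2$.

Condition on the partition, and suppose $\tau_s>0$. Let $\theta=\alpha_s/\sqrt{\tau_s}$. Markov's inequality and a union bound over $G_s$ give
$$\theta\,\mathrm{opt}_{G_s}(z)\le\alpha_s^2+\sum_{x\in S_s}\varphi(\theta z_x)$$
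except with probability $e^{-\gamma}$. By (6), this implies
$$\mathrm{opt}_{G_s}(z)\le\sum_{x\in S_s}\varphi(z_x)+2\alpha_s\sqrt{\tau_s}-\tau_s. \tag{7}$$
If $\tau_s=0$, then $z$ vanishes on $S_s$ and (7) is trivial.

Next, take $s\ge1$ and $\beta\in(0,1)$. Expanding the product and using the spread property,
$$\mathbb Ee^{\beta\tau_s}=\sum_{U\subset R}\mathbb P(U\subset S_s)\prod_{x\in U}\big(e^{\beta I(z_x)}-1\big)\le\exp\Big(\frac{\beta\rho_sr^2}{1-\beta}\Big).$$
Here we used $e^{\beta w}-1\le\beta w/(1-\beta)$ for $w\in[0,1]$. Hence $\tau_s\le\rho_sr^2/(1-\beta)+\gamma/\beta$ except with probability $e^{-\gamma}$. For $\beta=\sqrt\gamma/(r\sqrt{\rho_s}+\sqrt\gamma)$, this reads
$$\sqrt{\tau_s}\le r\sqrt{\rho_s}+\sqrt\gamma .$$
Together with $\sqrt{\tau_0}\le r$ and the assumption, these bounds give $\sum_s\alpha_s\sqrt{\tau_s}\le r^2$. Summing (7), we obtain
$$\sum_s\mathrm{opt}_{G_s}(z)\le\sum_{x\in R}\varphi(z_x)+r^2=\lambda\psi_r(v).\qquad∎$$

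**Proposition 11.** *For every $j\in[J]$ and $v\in\mathbb R^n$, we have $\mathbb P(O(v)\ne O_j(v)\mid\mathcal G_j)\le1/(8Q)$.*

*Proof.* We work conditionally on $\mathcal G_j$, and let $u_1,\dots,u_L$ be the path to $j$. The nodes recorded in $\mathcal G_j$ form an initial segment of the depth-first order, so the remaining sets follow their original sampling rule. Given all the sets, the remaining vectors $\xi^u$ and the labels of $h^*$ on $\bigcup_iR_{u_i}$ are independent and uniform. We apply Lemma 10 to two families of events.

*The target.* For $i\in[L]$, take $R=R_{u_i}$, $m=0$, the list $G_0=(h^*_R)$ and $\alpha_0=\sqrt\gamma\le\Delta_i\le r_{u_i}$. Except with probability $e^{-\gamma}$,
$$\langle v_R,h^*_R\rangle\le\psi_{r_{u_i}}(v_R). \tag{8}$$

*A later leaf.* Let $j'>j$ have path $u'_1,\dots,u'_L$, first differing from that of $j$ at depth $i$. Put $R=R_{u_i}$ and $r=r_{u_i}$. Partition $R$ into
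$$S_s=R_{u'_{s+1}}\ \ (i\le s<L),\qquad S_L=A_{j'},\qquad S_0=R_{u'_i}\cup(F_{j'}\cap R).$$
The restriction of $H_{j'}$ to $R$ is a product over these parts.

- On $S_0$, its factor is $B_{u'_i}$ extended by $h^*$. By Lemma 8, we may take $\alpha_0=r-\Delta_i+3\sqrt\gamma$, because $r_{u'_i}\le r-\Delta_i$.
- On $S_s$ with $i\le s<L$, its factor is $B_{u'_{s+1}}$. By (3), we may take $\alpha_s=a_{s+1}$.
- On $S_L$, its factor is the whole cube, which we list as the products of $h^*_{A_{j'}}$ with all sign vectors. By (3), we may take $\alpha_L=a_{L+1}$.

In each list, every vector is uniform given the partition.

For $s\ge i$ we have $S_s\subset A_{u'_s}$, and we claim that $A_{u'_s}$ is $\rho_{i,s}$-spread. For the hidden order, its law is invariant under permutations of $R$. It is therefore a uniform subset of size $n_s$, and $|R|\ge n_{i-1}-P_in_i$. For the public order, a fixed subset $U$ of a parent's set lies in the set of a given child of depth $s$ with probability at most $(n_s/n_{s-1})^{|U|}$. Multiplying along the path gives spread $n_s/n_{i-1}\le\rho_{i,s}$.

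Since $r\ge\Delta_i$, inequality (2) implies the assumption of Lemma 10. Except with probability $(2L+1)e^{-\gamma}$,
$$\max_{h\in H_{j'}}\langle v_R,h_R\rangle\le\psi_{r_{u_i}}(v_R). \tag{9}$$

*Conclusion.* All the inequalities (8) and (9) hold together, except with probability at most
$$(L+J)(2L+1)e^{-\gamma}\le6n^2e^{-\gamma}=1/(8Q).$$
Assume that they hold. The function $\psi_r$ is invariant under changes of signs, so Lemma 8 gives $\psi_{r_u}(v_{R_u})\le\mathrm{opt}_{B_u}(v)$. The product structure of $H_j$ gives
$$\mathrm{opt}_{H_j}(v)=\langle v_{F_j},h^*_{F_j}\rangle+\|v_{A_j}\|_1+\sum_{s=1}^L\mathrm{opt}_{B_{u_s}}(v).$$
Take $h\in H_{j'}$, with $j'$ and $i$ as above, and compare $\langle v,h\rangle$ with this sum term by term.

- On $F_j$, the terms are equal by (4).
- On $A_j$, the contribution of $h$ is at most $\|v_{A_j}\|_1$.
- On $R_{u_s}$ with $s<i$, the restriction of $h$ belongs to $B_{u_s}$.
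- On $R_{u_i}$, we use (9).
- On $R_{u_s}$ with $s>i$, we have $h=h^*$ by (4), and we use (8).

Hence $\langle v,h\rangle\le\mathrm{opt}_{H_j}(v)$. The same holds for $h=h^*$, by (8) alone. Thus $H_1\cup\dots\cup H_j$ contains a maximizer over $H$, and $O(v)=O_j(v)$. ∎

This establishes property 3 and completes the proof of Theorem 4.

**Remark 12 (Ties).** The lower bounds also hold for an oracle that returns only the optimal value, or the lexicographically first maximizer in $H$. One call to $O$ simulates either of them, the second through a small enough perturbation of $v$. An oracle that returns a uniformly random maximizer is stronger, since it lets the learner sample the consistent hypotheses and imitate halving.

## 4. Discussion

Lemma 1 and Corollary 5 determine the price of oracle access on a fixed design with hidden order. Two fits per round give the rate $\sqrt{dn}$, and $\exp(d/\mathrm{polylog}\,n)$ fits improve it by at most a constant factor. This budget is nearly the largest possible on a logarithmic scale. Indeed, one call tests whether a prefix of labels extends to a hypothesis. So $2ne^d$ calls list $H$, after which the rate $O(d)$ is available.

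Corollary 6 also applies to online linear optimization over the polytope $\mathrm{conv}(H)$, with loss vectors in the unit $\ell_1$ ball. For polylogarithmic $d$, a method that makes polynomially many linear optimization calls can thus be worse than the minimax strategy by a factor $n^{1/4}/\mathrm{polylog}\,n$.

Our results concern black-box access, and they do not exclude fast methods that exploit the description of a particular class. They require $d$ to be at least polylogarithmic in $n$. Some such condition is needed, because a class of bounded VC dimension can be listed with polynomially many calls, but we have not optimized the exponent in (1). Finally, for the public order we rule out the fast rate without determining the optimal one, which lies between $d^{2/3}n^{1/3}$ and $\sqrt{dn}$.

## References

- Assos, A., Attias, I., Dagan, Y., Daskalakis, C., and Fishelson, M. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.
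- Attias, I., Hanneke, S., and Ramaswami, A. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. *NeurIPS*, 2025.
- Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- Block, A., Rakhlin, A., and Shetty, A. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
- Buzaglo, G. and Hazan, E. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Cesa-Bianchi, N. and Shamir, O. Efficient online learning via randomized rounding. *NeurIPS*, 2011.
- Dyer, M., Füredi, Z., and McDiarmid, C. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 1992.
- Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
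- Haghtalab, N., Han, Y., Shetty, A., and Yang, K. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
- Hazan, E. and Koren, T. The computational power of optimization in online learning. *STOC*, 2016.
- Kakade, S. and Kalai, A. From batch to transductive online learning. *NeurIPS*, 2005.
- Kozachinskiy, A. and Steifer, T. Simple online learning with consistent oracle. *COLT*, 2024.
- Ndiaye, E. Stable conformal prediction sets. *ICML*, 2022.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.
- Syrgkanis, V., Krishnamurthy, A., and Schapire, R. Efficient algorithms for adversarial contextual learning. *ICML*, 2016.
- Voitovych, S., Block, A., Rakhlin, A., and Shetty, A. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

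## A. Appendix

We prove here the two lemmas stated in Section 3.1.

### A.1 Existence of the Decoys

*Proof of Lemma 8.* The case $R=\emptyset$ is trivial. Let $\xi$ be uniform on $\{\pm1\}^R$, and put $\pi=e^{-(r+3)^2}$. We first show that, for every $v$,
$$\mathbb P\big(\langle v,\xi\rangle\ge\psi_r(v)\big)\ge\pi. \tag{10}$$
Let $s=r+2$. Suppose that $s^2\ge|\mathrm{supp}\,v|\log2$. With probability at least $e^{-s^2}$, the vector $\xi$ has the signs of $v$ on its support. Then $\langle v,\xi\rangle=\|v\|_1\ge\psi_r(v)$, where the inequality follows by letting $\lambda\to\infty$.

Otherwise, choose $\lambda>0$ with $\sum_xI(\lambda v_x)=s^2$, and let
$$Z=\lambda\langle v,\xi\rangle-\sum_x\varphi(\lambda v_x).$$
Under the law with density $e^Z$, the coordinates of $\xi$ are independent with means $\tanh(\lambda v_x)$. Under that law, $Z$ has mean $s^2$, and by (5) its variance is
$$\sum_x\frac{(\lambda v_x)^2}{\cosh^2(\lambda v_x)}\le2s^2 .$$
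By Chebyshev's inequality, the event $|Z-s^2|\le2s$ has tilted probability at least $1/2$. Its uniform probability is thus at least $\frac12e^{-s^2-2s}\ge\pi$. On this event $Z\ge s^2-2s\ge r^2$, which implies $\langle v,\xi\rangle\ge\psi_r(v)$. This proves (10).

The events in (10) are intersections of the cube with halfspaces, and halfspaces have VC dimension at most $n+1$. By Sauer's lemma, there are at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ distinct such events. Draw $\lfloor(n+1)^2/\pi\rfloor$ independent copies of $\xi$. The probability that some event contains none of them is at most $2^{(n+1)^2}e^{1-(n+1)^2}<1$.

A suitable set therefore exists, and the logarithm of its size is at most
$$(r+3)^2+2\log(n+1)\le(r+3)^2+\gamma\le(r+3\sqrt\gamma)^2-\gamma.\qquad∎$$

### A.2 Choice of the Parameters

*Proof of Lemma 9.* Let $\omega=\frac18\sqrt{n_0/k}\ge1$, and let $L$ be the least positive integer with $\omega<b^{L+1}$. Either $L=1$ or $b^L\le\omega$. In both cases $L\le\log n\le b/8$. Note also that $b\ge9$. Define

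- $P_1=\lfloor\omega/b^{L-1}\rfloor$, and $P_i=b-4$ for $2\le i\le L$;
- $n_L=k$, and $n_i=kb^{2(L-i)+1}$ for $1\le i<L$;
- $a_1^2=a_{L+1}^2=k$, and $a_i^2=k/b$ for $2\le i\le L$.

Then $1\le P_1<b^2$ and $\sum_ia_i^2\le3k$. Moreover,
$$\omega\ \ge\ \prod_iP_i\ \ge\ \frac\omega2\Big(1-\frac4b\Big)^{L-1}\ \ge\ \frac\omega4 .$$
For $i\ge2$, we have $P_in_i/n_{i-1}\le1/b$. For $i=1$, we use $n_0=64\omega^2k$. The ratio $P_1n_1/n_0$ is at most $1/(64\omega)$ if $L=1$, and at most $b^L/(64\omega)$ otherwise. It is at most $1/64$ in both cases.

It remains to check (2), which we divide by $a_i$. Put $w_s=a_{s+1}\sqrt{n_s}$. Then $w_0=8\omega k$, and $w_s=kb^{L-s}$ for $s\in[L]$. The main term is
$$m_i:=\frac1{a_i}\sum_{s=i}^La_{s+1}\sqrt{\rho_{i,s}}=\Big(1-\frac{P_in_i}{n_{i-1}}\Big)^{-1/2}\sum_{s=i}^L\frac{w_s}{w_{i-1}} .$$
For $i\ge2$,
$$m_i\le\frac{(1-1/b)^{-1/2}}{b-1}\le\frac1{b-2}\le\frac1{P_i+1}-\frac1{b^2}.$$
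For $i=1$,
$$m_1\le\sqrt{\frac{64}{63}}\cdot\frac b{b-1}\cdot\frac1{8P_1}\le\frac1{2(P_1+1)}\le\frac1{P_1+1}-\frac1{2b^2}.$$
For every $i$, we have $a_i^2\ge k/b$ and $(P_i+1)/a_i^2\le b^2/k$. We also have $a_{s+1}\le\sqrt k$ for every $s$. The remaining terms of (2), divided by $a_i$, therefore sum to at most
$$\big(3\sqrt b+Lb^2\big)\sqrt{\frac\gamma k}\ \le\ \frac{b^3}2\cdot\frac1{b^5}\ =\ \frac1{2b^2},$$
where we used $k\ge b^{10}\gamma$. The total is at most $1/(P_i+1)=\Delta_i/a_i$, which proves (2). ∎
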